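# Covertly Stabilizing an Unstable Linear System Behind a Cover Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice has to stabilize a noisy linear system, all of whose modes are unstable. Willie watches her control line, but not the state, through an additive white Gaussian noise (AWGN) channel. In her absence, the line carries an i.i.d. cover signal. Alice has an unlimited secret key and may choose the initial condition.

We first show, under mild regularity conditions, that she can remain covert forever if and only if the discounted sum of the system noise is, in law, an independent summand of the discounted sum of the cover. In particular, a Gaussian cover can permanently hide the stabilization of Gaussian systems only.

We then consider controllable systems with bounded, non-constant noise and a Gaussian cover of power $\sigma^2$. For these we find the exact exponent of the trade-off among information, control performance and covertness raised by Amihood and Cohen. If the state must stay within radius $\ell\sigma^2$ and Willie's noise power is fixed and positive, the longest covert operation lasts
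$$\exp\Big\{\Big(\min\Big\{\kappa,\frac{\ell^2}{2\|G\|}\Big\}+o(1)\Big)\sigma^2\Big\}$$
samples as $\sigma\to\infty$. Here $G$ is a controllability Gramian, and $\kappa$ is an explicit function of the complex zeros of the noise's moment generating function. The exponent is the same for every feedback alphabet larger than $|\det A|$, where $A$ is the system matrix. For an AR(1) system with $1<|a|<2$, one bit per sample therefore attains the same exponent as the real-valued state.

## I. Introduction

An unstable system needs corrective action at all times, and that action is dictated by the system's noise. A party who wants to hide the fact that she is stabilizing the system must therefore hide a persistent signal whose content she does not choose.

Amihood and Cohen [1] formalized this problem as *covert control*. They showed that Willie detects stabilization if he observes the state. For a Willie who observes the control signal in noise of known power, they showed that the standard one-bit controller is detected within $O(\mathrm{SNR}^{-2})$ samples at low SNR. They also pointed to a trade-off among the controller's information, its performance and its covertness, and left its characterization open.

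In covert communication, a persistent signal can be hidden if Willie expects to see something: an innocent transmission, or noise whose power he does not know. Does such a cover also hide stabilization? If it does not do so forever, how long does it last? How many additional bits does Alice need? We answer these questions for a Willie who observes the control line.

### A. Main Contribution

We study vector systems with only unstable modes, under arbitrary causal, randomized controllers. Alice has a secret key and may start the loop in steady state.

Theorem 1 gives a necessary and sufficient condition for permanent covertness, for general i.i.d. noise and cover under mild regularity conditions. Power alone does not decide the matter. For an AR(1) system with Gaussian noise and Gaussian cover, the condition is $\sigma\ge|a|\sigma_Z$. With uniform noise, however weak, it fails for every Gaussian cover, however strong.

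Theorem 2 determines how long covertness lasts for a controllable system with bounded noise, a strong Gaussian cover and a fixed AWGN channel to Willie. For example, for an AR(1) system with noise uniform on $[-w,w]$ and the requirement $|X_t|\le\ell\sigma^2$, the longest covert horizon $n^*$ satisfies
$$\frac{\log n^*}{\sigma^2}\longrightarrow\min\Big\{\frac{\pi^2}{(a^2-1)w^2},\ \frac{(a^2-1)\ell^2}{2}\Big\}.$$
The converse (Theorem 4) holds for controllers that see the real-valued state. The direct part (Theorem 3) uses only $\lfloor|\det A|\rfloor+1$ symbols per sample. For noise of finite differential entropy, stability alone already requires that many.

### B. Related Work

*1) Covert Communication:* The square-root law [2] can be circumvented when Willie is uncertain about his noise [3] or when a jammer is present [4]. Imitating a prescribed innocent distribution is the subject of stealth [5] and of perfectly secure steganography [6]. There, the transmitter can draw a codebook from the desired law. A stabilizing controller does not have that freedom.

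*2) Control:* The alphabet needed for stability without covertness is known [7], [8]. Stealthy attacks that degrade a linear system under a divergence-rate constraint were studied in [9]. Following [1], covert control of finite Markov decision processes was treated in [10], and a square-root law for it was proved in [11]. In [9]–[11] the detector observes states or outputs. To our knowledge, neither the condition for permanent covert stabilization nor the exponent of its duration was known.

*3) Ideas Used:* The fact that stabilizing controls must track a discounted sum of the noise underlies the work of Sahai and Mitter [12]. Keeping a state independent of past outputs is the principle of posterior matching [13]. Zeros of the noise transform are a classical obstruction in deconvolution, where Hermite expansions are a standard tool. Under the null hypothesis, our detector's statistic is the partition function of the complex random energy model. The function $\psi$ below describes its phase boundary, predicted by Derrida [14] and proved by Kabluchko and Klimovsky [15]. Our finite-alphabet controller uses channel simulation with common randomness (see [16]) and, as in [8], reserves one slot per round for a separate purpose.

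## II. Problem formulation

The system is
$$X_{t+1}=AX_t+Z_t-BU_t\quad(t\ge1),\qquad X_1=Y_0+Z_0. \tag{1}$$
Here $X_t\in\mathbb R^d$, all eigenvalues of $A$ have modulus greater than one, and the $Z_t$ are i.i.d. copies of $Z$. The AR(1) system is the case $A=a$, $B=1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural.

**Definition 1.** Alice consists of a sensor and an actuator, which share a key $\Theta$ of unlimited length. The key is independent of the noise and unknown to Willie, and $Y_0$ is a function of $\Theta$ chosen by Alice.

In an *$M$-ary controller*, the sensor sends at time $t$ one of $M$ symbols, as a function of $(X_1^t,\Theta)$. The action $U_t$ is a function of $\Theta$ and the symbols sent up to time $t$. In a *maximal-information controller* ($M=\infty$), $U_t$ is any function of $(X_1^t,\Theta)$. A controller is *$\gamma$-moment stable* if $\sup_t\mathbb E|X_t|^\gamma<\infty$.

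The choice of $Y_0$ lets Alice start in steady state. In the AR(1) model with $X_0=0$, it amounts to one action $U_0=-Y_0$, taken before Willie starts observing. Some such start-up is unavoidable: if $Y_0=0$, then by (2) below the discounted sum of the controls equals that of the noise, whatever the cover is. Our converses hold for every choice of $Y_0$.

Willie observes $W_t=U_t+V_t$ for $1\le t\le n$. The $V_t\sim\mathcal N(0,\sigma_v^2I)$ are i.i.d. and independent of everything else. Under $\mathcal H_0$, the $U_t$ are i.i.d. with a *cover law* $\nu$. Under $\mathcal H_1$, Alice generates them. Let $\alpha$ and $\beta$ be the false alarm and miss probabilities.

**Definition 2** ([1], [2])**.** Alice is *$\varepsilon$-covert* if $\alpha+\beta\ge1-\varepsilon$ for every test. Willie achieves *$(1-\delta)$-detection* if $\alpha+\beta\le\delta$.

**Definition 3.** For $\nu=\mathcal N(0,\sigma^2I)$, the *covert horizon* $n^*_\varepsilon(\sigma,L,M)$ is the supremum of those $n$ for which some $M$-ary controller is $\varepsilon$-covert over $n$ samples and keeps $|X_t|\le L$ almost surely for all $t$.

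### A. Preliminaries

Put $Y_t=AX_t-BU_t$ for $t\ge1$. Then $Y_t$ is a function of $(\Theta,Z_0^{t-1})$, and $X_{t+1}=Y_t+Z_t$. Iterating $A^{-1}BU_{t+1}=Y_t+Z_t-A^{-1}Y_{t+1}$ gives
$$\sum_{k=1}^{j}A^{-k}BU_{t+k}=Y_t+\sum_{k=0}^{j-1}A^{-k}Z_{t+k}-A^{-j}Y_{t+j}. \tag{2}$$
All our detectors use $m$ blocks of length $j$ and the statistics
$$R_i=\sum_{k=1}^jA^{-k}BW_{ij+k},\qquad 0\le i<m.$$
Under $\mathcal H_0$ these are i.i.d. Under $\mathcal H_1$,
$$R_i=Y_{ij}+N_i+\bar V_i-A^{-j}Y_{(i+1)j}, \tag{3}$$
where $N_i=\sum_{k=0}^{j-1}A^{-k}Z_{ij+k}$ and $\bar V_i=\sum_{k=1}^jA^{-k}BV_{ij+k}$.

We use four known facts. Let $\varphi_s$ be the density of $\mathcal N(0,sI_d)$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. The dot product on $\mathbb C^d$ is bilinear.

**Lemma 1** (see [2])**.** The best test has $\alpha+\beta=1-\mathcal V_T$, where $\mathcal V_T$ is the total variation distance between the two laws. Moreover, $\mathcal V_T\le\sqrt{D_{KL}/2}$.

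**Lemma 2** ([17])**.** For independent centered real variables $\zeta_i$ and $1\le p\le2$, we have $\mathbb E|\sum\zeta_i|^p\le2\sum\mathbb E|\zeta_i|^p$.

**Lemma 3** ([18]–[20])**.** If $Q$ has a density between $c\varphi_s$ and $C\varphi_s$, then $\mathcal W_2^2(P,Q)\le2(C/c)\,s\,D_{KL}(P\|Q)$. If $P$ has a density and a finite second moment, the optimal coupling is given by a map from $P$ to $Q$.

The inequality combines the Gaussian logarithmic Sobolev inequality with the Holley–Stroock and Otto–Villani theorems.

**Lemma 4** ([21])**.** For $g\in L^2(\varphi_s)$, let $\mathcal Tg(\lambda)=e^{-s\lambda\cdot\lambda/2}\int e^{\lambda\cdot y}g(y)\varphi_s(y)\,dy$. Then
$$\|g\|^2_{L^2(\varphi_s)}=(s/\pi)^d\int_{\mathbb C^d}|\mathcal Tg(\lambda)|^2e^{-s|\lambda|^2}d\lambda .$$

## III. Main results

We state two general results, followed by the direct and converse parts of the second. All proofs are in Section IV.

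For i.i.d. $U_k\sim\nu$, define the discounted sums
$$S=\sum_{k\ge1}A^{-k}BU_k,\qquad N=\sum_{k\ge0}A^{-k}Z_k .$$
Below, $U\sim\nu$, and unindexed variables in the same expression are independent. The relevant condition is
$$S\overset{d}{=}Y+N\quad\text{for some }Y\text{ independent of }N. \tag{D}$$

**Theorem 1.** *Let $\sigma_v\ge0$. Assume that $\nu$ and $Z$ have finite $\gamma$-th moments for some $\gamma>0$, and that the characteristic function of $Z$ is nonzero on a dense set.*

1. *If* (D) *holds, there is a $\gamma$-moment stable maximal-information controller whose actions are exactly i.i.d. with law $\nu$. It is $0$-covert for every $n$.*
2. *If* (D) *fails, then for all $c_0,\delta>0$ and all large $n$, a single test achieves $(1-\delta)$-detection against every controller with $\sup_t\mathbb E|X_t|^\gamma\le c_0$.*
3. *Every $\gamma$-moment stable controller that is $0$-covert for all $n$ has $X_t\overset d=Y+Z$ for all $t$, with $Y$ as in* (D)*. If it is $M$-ary and $I(Y;Y+Z)<\infty$, then $\log M\ge I(U;BU+Y)$.*

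The assumptions on $Z$ hold for all bounded and all Gaussian noises, whose characteristic functions are analytic.

**Corollary 1.** *For $\nu=\mathcal N(0,\sigma^2I)$, condition* (D) *holds if and only if $Z$ is Gaussian, possibly degenerate, and $\operatorname{Cov}N\preceq\operatorname{Cov}S$.*

For a Gaussian AR(1) system this reads $\sigma\ge|a|\sigma_Z$. Part 3 then requires
$$M^2\ge\frac{a^2(\sigma^2-\sigma_Z^2)}{\sigma^2-a^2\sigma_Z^2},$$
so the information needed for perfect covertness diverges at the threshold.

For bounded, non-constant noise, Corollary 1 shows that Willie eventually succeeds. To say when, assume that $(A,B)$ is controllable, and put
$$G=\sum_{k\ge1}A^{-k}BB^T(A^{-k})^T\succ0,\qquad|\xi|_G^2=\xi^TG\xi,\qquad\Phi(\lambda)=\mathbb Ee^{\lambda\cdot Z}.$$
For $x,y\ge0$, let
$$\psi(x,y)=\begin{cases}x^2+y^2,&x\le y,\\(x+y)^2/2,&x>y,\end{cases}$$
and define
$$\kappa=\min\big\{\psi(|\xi|_G,|\omega|_G):\ \xi,\omega\in\mathbb R^d,\ \Phi(\xi+\mathrm i\omega)=0\big\}. \tag{4}$$
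By Hadamard's factorization theorem, applied to a non-constant projection of $Z$, the function $\Phi$ has a zero. Since $\Phi(0)=1$, we have $0<\kappa<\infty$.

**Theorem 2.** *Let $(A,B)$ be controllable, let $Z$ be bounded and non-constant, and let $\nu=\mathcal N(0,\sigma^2I)$. Fix $\sigma_v>0$, $\varepsilon\in(0,1)$, $\ell>0$ and an alphabet size $M>|\det A|$, possibly infinite. Then*
$$\lim_{\sigma\to\infty}\frac{\log n^*_\varepsilon(\sigma,\ell\sigma^2,M)}{\sigma^2}=\min\Big\{\kappa,\ \frac{\ell^2}{2\|G\|}\Big\}.$$

Relaxing the control requirement thus increases the exponent up to $\ell=\sqrt{2\kappa\|G\|}$, and no further. At that point, $n$ covert samples take a cover power of $(1+o(1))\kappa^{-1}\log n$, and the state stays within $O(\log n)$. If $Z$ has finite differential entropy, alphabets with $M\le|\det A|$ cannot stabilize the system at all [7], [8].

For an AR(1) system, $G=1/(a^2-1)$. Noise uniform on $[-w,w]$ has its first zero at $\mathrm i\pi/w$, which gives the formula in the introduction. The second branch of $\psi$ governs rare shocks. If $Z=w$ with probability $1/(1+e^z)$, where $z>\pi$, and $Z=0$ otherwise, then $\kappa=(z+\pi)^2/(2(a^2-1)w^2)$.

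### A. A direct result under a minimal-information controller

**Theorem 3.** *Let $(A,B)$, $Z$ and $\nu$ be as in Theorem 2. Fix an integer $M>|\det A|$, and fix $\ell>0$ and $0<\theta<\min\{\kappa,\ell^2/(2\|G\|)\}$. For all large $\sigma$, there is an $M$-ary controller that keeps $|X_t|\le\ell\sigma^2$ for all $t$ and is $o(1)$-covert over $\lceil e^{\theta\sigma^2}\rceil$ samples. The $o(1)$ term is uniform over $\sigma_v$ bounded away from zero.*

The controller follows an approximate solution of (D) and corrects the mismatch with actions far below Willie's noise. It spends one bit per round on giving its actions the right distribution, and the other symbols on tracking the state. Unlike the one-bit controller of [1], it uses memory and a key.

### B. Converse results under a maximal-information controller

**Theorem 4.** *Let $(A,B)$, $Z$ and $\nu$ be as in Theorem 2. Fix $\eta,\gamma,\ell>0$, and put $\bar v=\sigma^2+\sigma_v^2$.*

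1. *As $\bar v\to\infty$, a test on at most $e^{(\kappa+\eta)\bar v}$ samples has $\alpha+\beta\to0$. This is uniform over controllers with $\sup_t\mathbb E|X_t|^\gamma\le e^{\bar v}$, and over null hypotheses under which the $W_t$ are i.i.d. $\mathcal N(0,vI)$ with $v\le\bar v$.*
2. *For fixed $\sigma_v$ and $\sigma\to\infty$, a test on at most $e^{(\ell^2/(2\|G\|)+\eta)\sigma^2}$ samples has $\alpha+\beta\to0$, uniformly over controllers with $|X_t|\le\ell\sigma^2$.*

**Remark 1.** Noise uncertainty can replace the cover. Suppose that the line is silent under $\mathcal H_0$, as in [1], and that Willie's noise power is $\sigma_v^2$. Suppose that he only knows it to be at most $\sigma_v^2+\sigma^2$, so that $\alpha$ is the worst case over this range. Theorem 3 applies, because the largest power is an admissible null hypothesis. Part 1 of Theorem 4 applies by its uniformity. For any fixed relative uncertainty $\sigma^2/\sigma_v^2>0$, the detection time is therefore exponential in the noise power.

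**Remark 2.** We do not determine the exact exponent when $\sigma_v=0$ or when $\sigma_v$ grows in proportion to $\sigma$. Nor do we determine the key length needed.

## IV. Proofs

### A. Proofs of Theorem 1 and Corollary 1

We first note that an independent summand $N$ can be cancelled from an equality in law. Its characteristic function is the product of those of $A^{-k}Z$, $0\le k<j$, and that of $A^{-j}N$. Each of the first $j$ factors is nonzero on an open dense set. The last has no zero in a given ball once $j$ is large. The product is therefore nonzero on a dense set, and cancellation follows by continuity.

*Part 1.* Let $\mu$ be the law of $Y$. Since $AS\overset d=BU+S$ and $AN\overset d=AZ+N$, condition (D) gives $A(Y+Z)+N\overset d=BU+Y+N$. Hence
$$Y+Z\overset d=A^{-1}(BU+Y). \tag{5}$$
Alice draws $Y_0\sim\mu$. Given $X_t=x$, she uses fresh randomness to draw $U_t$ from the conditional law of $U$ given $A^{-1}(BU+Y)=x$.

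Suppose that $Y_{t-1}\sim\mu$ is independent of $U_1^{t-1}$. Then $X_t$ has the law (5) and is independent of $U_1^{t-1}$. So $(U_t,Y_t)\sim\nu\otimes\mu$, independently of $U_1^{t-1}$. By induction, the actions are i.i.d. with law $\nu$ and $X_t\overset d=Y+Z$. This law has a finite $\gamma$-th moment because $S$, $N$ and $Z$ do.

*Part 2.* Let $\bar V=\sum_{k\ge1}A^{-k}BV_k$, and let $\mathcal C$ be the set of laws of $Y+N+\bar V$ as the law of $Y$ varies. This set is convex. It is weakly closed, because tightness of the sums implies tightness of the $Y$'s. The characteristic function of $\bar V$ has no zeros, so the failure of (D) puts the law of $S+\bar V$ outside $\mathcal C$.

Apply the Hahn–Banach theorem to finite signed measures, with the topology generated by bounded Lipschitz functions. On probability measures this is the weak topology. We obtain a bounded Lipschitz $g$ and $\eta>0$ with
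$$\mathbb Eg(y+N+\bar V)\le0\ \text{ for all }y,\qquad\mathbb Eg(S+\bar V)=2\eta .$$
Willie takes $j=m=\lfloor\sqrt n\rfloor$ and accepts $\mathcal H_0$ if $m^{-1}\sum_i g(R_i)>\eta$. Under $\mathcal H_0$, this average tends to $2\eta$ in probability.

Under $\mathcal H_1$, put $R_i'=Y_{ij}+N_i+\bar V_i$. The moment bound and (3) give $\mathbb E|g(R_i)-g(R_i')|\to0$, uniformly in $i$ and in the controller. Given $\mathcal F_i=\sigma(\Theta,Z_0^{ij-1},V_1^{ij})$, the mean of $g(R_i')$ is at most
$$\sup_y\mathbb Eg(y+N_0+\bar V_0)\le o(1).$$
Also, $g(R_i')$ is bounded and $\mathcal F_{i+1}$-measurable. Its deviations from the conditional means are thus martingale differences, whose average has variance $O(1/m)$. Hence $\beta\to0$ uniformly.

*Part 3.* By Part 2, condition (D) holds. Deconvolving $V_1^n$ shows that the $U_t$ are i.i.d. with law $\nu$. Letting $j\to\infty$ in (2) gives
$$\sum_{k\ge1}A^{-k}BU_{t+k}=Y_t+\sum_{k\ge0}A^{-k}Z_{t+k}.$$
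Condition on any event of positive probability determined by $U_1^t$. The left side still has the law of $S$. The last sum still has the law of $N$ and is independent of $Y_t$. By cancellation, $Y_t$ has conditional law $\mu$. So $Y_t\sim\mu$ is independent of $U_1^t$ for every $t\ge0$, and $X_{t+1}\overset d=Y+Z$.

It follows that $I(X_t;U_t\mid U_1^{t-1})=I(U;BU+Y)$. Since $X_t$ is a function of $(X_1,Z_1^{t-1},U_1^{t-1})$, the chain rule gives
$$nI(U;BU+Y)\le I(X_1,Z_1^n;U_1^n)\le I(X_1,Z_1^n;\Theta)+n\log M .$$
The first term on the right equals $I(Y;Y+Z)$. Divide by $n$ and let $n\to\infty$. ∎

*Corollary 1.* Under (D), $Z$ is an independent summand of the Gaussian vector $S$. Every projection of $Z$ is then Gaussian by Cramér's theorem [22], and covariances add. Conversely, take $Y$ Gaussian with mean $-\mathbb EN$ and covariance $\operatorname{Cov}S-\operatorname{Cov}N$. ∎

### B. Proof of Theorem 3

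Write $s=\sigma^2$ and $n=\lceil e^{\theta s}\rceil$. Choose $\rho>0$ with
$$\theta<\rho^2/2<\min\{\kappa,\ell^2/(2\|G\|)\}.$$
Replace the state by $G^{-1/2}X_t$. This preserves $\kappa$ and $\det A$, and makes the Gramian the identity. It now suffices to keep $|X_t|\le\rho s+O(1)$.

In these coordinates $AA^T=I+BB^T$. Put $J=(A^T)^{-1}$ and $F=B^TJ$. Then
$$\|J\|\le1,\qquad\sum_{k\ge0}\|J^k\|<\infty,\qquad A-BF=J. \tag{6}$$
Throughout, $s$ is large, and $c,C$ denote positive constants independent of $s$. We need three supporting claims. The first solves (5) approximately.

**Claim 1.** *There is a probability density $\mu=h\varphi_s$ with*
$$c\le h\le C,\qquad|h(y)-h(y')|\le C\big(|y-y'|/s+s^{-1/2}\big), \tag{7}$$
*for which the following holds. For $Y\sim\mu$, the laws $P$ of $Y+Z$ and $Q$ of $A^{-1}(BU+Y)$ satisfy $\mathcal W_2^2(P,Q)\le s^Ce^{-s\rho^2/2}$.*

*Proof.* Choose $r>0$ with $\rho^2/2<r^2<\kappa$. The planar set $\{\psi\le r^2\}$ is the convex hull of the quarter disc of radius $r$ and the point $(\sqrt2r,0)$. Let
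$$\Omega=\{\xi+\mathrm i\omega:\psi(|\xi|,|\omega|)\le r^2\}.$$
This compact set contains the complex ball $|\lambda|\le r$ and no zero of $\Phi$. Since $\psi$ is nondecreasing in each argument, $J\Omega\subseteq\Omega$. Therefore
$$f(\lambda)=\prod_{k\ge0}\Phi(J^k\lambda)^{-1}$$
is analytic near $\Omega$, is positive at real points, and satisfies $\Phi(\lambda)f(\lambda)=f(J\lambda)$.

Let $f_K$ be its Taylor polynomial of total degree $K=\lfloor r^2(s-1)\rfloor$. By Cauchy's estimate, the homogeneous part of $f$ of degree $k$ is bounded by $C(|\lambda|/r')^k$ for some $r'>r$. Hence
$$\begin{aligned}|f-f_K|(\lambda)&\le C(|\lambda|/r)^K,&&|\lambda|\le r,\\|f_K(\lambda)|+|f_K(J\lambda)|&\le C(|\lambda|/r)^K,&&|\lambda|\ge r.\end{aligned} \tag{8}$$
The inequality $\log x\le(x^2-1)/2$ gives, for all $\lambda$,
$$(|\lambda|/r)^Ke^{-s|\lambda|^2/2}\le Ce^{-sr^2/2}e^{-|\lambda|^2/2}. \tag{9}$$

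*Step 1: a signed solution.* Let $\Xi,\Xi'$ be independent standard Gaussian vectors. Define the real polynomials
$$H(b)=\mathbb Ef_K(b+\mathrm i\Xi/\sqrt s),\qquad h_0(y)=H(y/s).$$
By the mean value property, $\mathcal Th_0(\lambda)=\mathbb Ef_K(\lambda+(\Xi'+\mathrm i\Xi)/\sqrt s)=f_K(\lambda)$.

If $Y$ has density $g\varphi_s$, denote the densities of $Y+Z$ and $A^{-1}(BU+Y)$ by $(\mathcal Pg)\varphi_s$ and $(\mathcal Qg)\varphi_s$. Extend $\mathcal P$ and $\mathcal Q$ linearly to signed $g$. Taking Laplace transforms and using $AA^T=I+BB^T$, we find
$$\mathcal T\mathcal Pg=\Phi\,\mathcal Tg,\qquad\mathcal T\mathcal Qg(\lambda)=\mathcal Tg(J\lambda).$$
By (8), the functional equation of $f$ and the boundedness of $Z$,
$$|\Phi(\lambda)f_K(\lambda)-f_K(J\lambda)|\le Ce^{C|\lambda|}(|\lambda|/r)^K\quad\text{on }\mathbb C^d.$$
Lemma 4 and (9) now give
$$\|\mathcal Ph_0-\mathcal Qh_0\|^2_{L^2(\varphi_s)}\le Cs^de^{-sr^2}. \tag{10}$$

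*Step 2: pointwise bounds.* We show that
$$|H(b)|\le Cs^{d/2}e^{-|b|^2/8}\max\{1,e^{s(|b|^2/2-r^2)/2}\}\quad\text{for all }b\in\mathbb R^d, \tag{11}$$
$$|H(b)-f(b)|\le Cs^{-1/2}\quad\text{for }|b|\le\rho. \tag{12}$$
Shifting the contour in the definition of $H$ gives
$$H(b)=\Big(\frac s{2\pi}\Big)^{d/2}\int_{\mathbb R^d}f_K(\lambda)\,e^{s(\lambda-b)\cdot(\lambda-b)/2}\,d\omega,\qquad\lambda=\frac b2+\mathrm i\omega .$$
The exponential has modulus $e^{s(|b|^2/2-|\lambda|^2)/2}$. Replace $f_K$ by $f$ where $|\lambda|\le r$, and by zero elsewhere. By (8) and (9), the error is at most
$$Cs^{d/2}e^{-|b|^2/8}e^{s(|b|^2/2-r^2)/2}. \tag{13}$$
This proves (11) for $|b|\ge2r$. For $|b|<2r$, an integral over $|\omega|\le y_b:=\sqrt{r^2-|b|^2/4}$ remains.

For $b\ne0$, deform this contour to $\lambda=x(|\omega|)\,b/|b|+\mathrm i\omega$, where $x(\cdot)$ is the affine function with
$$x(y_b)=|b|/2,\qquad x(0)=\min\{|b|,2r^2/|b|\}\le\sqrt2r .$$
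For $b=0$, leave it unchanged. With the components of $\omega$ orthogonal to $b$ held fixed, this is a deformation in one complex variable with fixed endpoints. It stays in $\Omega$, by convexity of the planar set. Since $|x'|\le1$, the Jacobian has modulus at most $2$.

On the new contour, with $y=|\omega|$, the exponential has modulus $e^{sq/2}$, where $q=(|b|-x(y))^2-y^2$. Substitution gives
$$q=\begin{cases}(y/y_b)^2\,(|b|^2/2-r^2),&|b|\le\sqrt2r,\\[2pt]\big(1-4(y_b-y)^2/|b|^2\big)(|b|^2/2-r^2),&|b|>\sqrt2r.\end{cases}$$
So $q\le\max\{0,|b|^2/2-r^2\}$. As $f$ is bounded on $\Omega$, (11) follows.

For $|b|\le\rho$, apply the same argument to the function $f-f(b)$. The error (13) is exponentially small. On the new contour, $q\le-c|\omega|^2$ and $|f(\lambda)-f(b)|\le C|\omega|$. The remaining integral is therefore $O(s^{-1/2})$, which proves (12).

*Step 3: positivity.* Let $\Pi$ be the projection onto the ball $|b|\le\rho$, and put $h(y)=H(\Pi(y/s))$. By (12), $h$ satisfies (7). The difference $g=h-h_0$ vanishes for $|y|\le\rho s$. By (11), it satisfies
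$$g(sb)^2e^{-s|b|^2/2}\le Cs^de^{-s\rho^2/2}e^{-|b|^2/4}.$$
Hence $\int g(y)^2e^{C|y|/s}\varphi_s(y)\,dy\le s^{C}e^{-s\rho^2/2}$.

The operator $\mathcal Q$ is a conditional expectation, so it is a contraction on $L^2(\varphi_s)$. For $\mathcal P$, Jensen's inequality gives
$$\|\mathcal Pg\|^2_{L^2(\varphi_s)}\le\mathbb E\int\frac{g(y)^2\varphi_s(y)^2}{\varphi_s(y+Z)}\,dy\le C\int g(y)^2e^{C|y|/s}\varphi_s(y)\,dy .$$
Together with (10), this yields $\|\mathcal Ph-\mathcal Qh\|^2_{L^2(\varphi_s)}\le s^Ce^{-s\rho^2/2}$.

Normalize $h$ so that $h\varphi_s$ integrates to one, which changes only constants. Since $c\le\mathcal Qh\le C$,
$$D_{KL}(P\|Q)\le\chi^2(P\|Q)\le s^Ce^{-s\rho^2/2}.$$
Lemma 3 completes the proof. ∎

We next define a *nominal controller*, which has maximal information. Let $\tau$ be the optimal map from $P$ to $Q$. Alice draws $Y_0=Y_0'\sim\mu$ and maintains a virtual trajectory. At time $t$ she recovers $Z_{t-1}=X_t-Y_{t-1}$ and sets
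$$X_t'=\tau(Y_{t-1}'+Z_{t-1}),\qquad\Delta_t=X_t-X_t' .$$
She draws $U_t'$ from the law of $U$ given $A^{-1}(BU+Y)=X_t'$, where $Y\sim\mu$. She then sets $Y_t'=AX_t'-BU_t'$ and applies $U_t=U_t'+F\Delta_t$.

Let $\varphi_\Gamma$ be the centered Gaussian density with covariance $\Gamma=s(I+B^TB)^{-1}$. Completing the square shows that $U_t'$ has conditional density proportional to $\varphi_\Gamma(u-FX_t')\,h(AX_t'-Bu)$. By (6), the conditional density of $U_t$ is therefore proportional to
$$\varphi_\Gamma(u-FX_t)\,h(AX_t-Bu-J\Delta_t). \tag{14}$$
Note that $\Delta_t$ is a function of $(Y_0,Z_0^{t-1},U_1^{t-1})$.

**Claim 2.** *The nominal controller is $o(1)$-covert over $n$ samples. With probability $1-o(1)$, it has $|Y_t|\le\rho s+1$ for $0\le t\le n$ and $|\Delta_t|\le1$ for $1\le t\le n$.*

*Proof.* Since $\tau$ maps $P$ to $Q$, the induction in Part 1 of Theorem 1 applies to the virtual trajectory. So the $U_t'$ are i.i.d. with law $\nu$, and $Y_t'\sim\mu$.

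Put $D_t=X_t'-Y_{t-1}'-Z_{t-1}$, so that $\mathbb E|D_t|^2=\mathcal W_2^2(P,Q)$. By (6),
$$Y_t-Y_t'=J\Delta_t,\qquad\Delta_{t+1}=J\Delta_t-D_{t+1},\qquad\Delta_1=-D_1 .$$
Hence $\mathbb E|\Delta_t|^2\le s^Ce^{-s\rho^2/2}$ for all $t$.

The sequence $(U_t'+V_t)$ has exactly the null law. By joint convexity, the divergence of the law of $(U_t+V_t)_{t\le n}$ from it is at most
$$\sum_{t\le n}\frac{\mathbb E|F\Delta_t|^2}{2\sigma_v^2}\le\frac{n\,s^Ce^{-s\rho^2/2}}{\sigma_v^2}\longrightarrow0 .$$
Lemma 1 gives covertness. Finally, $h\le C$ implies $\mathbb P\{|Y_t'|>\rho s\}\le s^Ce^{-s\rho^2/2}$. Markov's inequality for $\Delta_t$ and a union bound finish the proof. ∎

The third claim shows that a whole round of weakly state-dependent actions can be generated causally and exactly with a single bit.

**Claim 3.** *For $1\le t\le j$, let $\pi_t(u_t\mid u_1^{t-1})$ be probability densities, where $\pi_t$ becomes known to the sensor at time $t$. Suppose that both sides know in advance functions $\underline\pi_t$ and $\overline\pi_t$ of $u_1^t$ with*
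$$\underline\pi_t\le\pi_t\le\overline\pi_t\le\Lambda\underline\pi_t,\qquad\delta_t:=\int(\overline\pi_t-\underline\pi_t)\,du_t\le\frac1{j\Lambda^j}.$$
*Then the actuator can causally generate $U_1^j$ with density exactly $\prod_t\pi_t$, using the key and at most one bit. The bit is sent at a time known to both sides at the start of the round.*

*Proof.* Let $\varrho_t=\underline\pi_t/\int\underline\pi_t\,du_t$, so that $\overline\pi_t\le\Lambda\varrho_t$. Write $\pi_{k:l}=\prod_{t=k}^l\pi_t$, and similarly for $\overline\pi$ and $\varrho$. The key selects a mode together with a sequence:

- mode $t\in\{1,\dots,j\}$ and $u_1^t$, with density $\overline\pi_{1:t-1}(\overline\pi_t-\underline\pi_t)$;
- mode $0$ and $u_1^j$, with density $\varrho_{1:j}-\sum_t\delta_t\overline\pi_{1:t-1}\varrho_{t:j}$.

The last density is nonnegative, by the bound on $\delta_t$. Its $t$-th subtracted term has the same mass as mode $t$, so the total mass is one.

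In mode $0$, the actuator plays $u_1^j$. In mode $t$, it plays $u_1^{t-1}$, and at time $t$ the sensor sends "accept" with probability
$$\frac{\pi_{1:t-1}(\pi_t-\underline\pi_t)}{\overline\pi_{1:t-1}(\overline\pi_t-\underline\pi_t)}\le1 .$$
On acceptance the actuator plays $u_t$, and otherwise it draws its action from $\varrho_t$. It draws the later actions from $\varrho_{t+1},\dots,\varrho_j$.

The contribution of mode $t$ to the output density is
$$\pi_{1:t-1}(\pi_t-\underline\pi_t)\varrho_{t+1:j}+\Big[\delta_t\overline\pi_{1:t-1}-\pi_{1:t-1}\Big(1-\int\underline\pi_t\,du_t\Big)\Big]\varrho_{t:j},$$
which equals
$$\pi_{1:t}\varrho_{t+1:j}-\pi_{1:t-1}\varrho_{t:j}+\delta_t\overline\pi_{1:t-1}\varrho_{t:j}.$$
Summing over $t$ and adding mode $0$ leaves exactly $\pi_{1:j}$. ∎

*Proof (Theorem 3).* We convert the nominal controller into an $M$-ary one in three steps.

*Tracking.* The image of the unit ball under $A^j$ contains the unit ball. By a volume bound, it is covered by at most $5^d|\det A|^j$ balls of radius $1/2$. Since $M>|\det A|$, we can fix $j$ so that this number is at most $M^{j-1}$. Divide time into rounds of length $j$.

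Both sides keep an estimate, with $\hat X_1=Y_0$ and $\hat X_{t+1}=A\hat X_t-BU_t$, up to the following correction. Let $E_t=X_t-\hat X_t$, and suppose that $|E_t|\le w$ at the start $t$ of a round. Using $j-1$ of the round's symbols, the sensor names a point within $w/2$ of $A^jE_t$. This point is added to $\hat X_{t+j}$. Then $|E_{t+j}|\le w/2+C\le w$, for a large enough constant $w$. Thus $|E_t|\le C_1$ at all times, whatever the actions are, and one slot per round is free.

*Generating the actions.* Modify (14) in two ways. In the formula, replace $\Delta_t$ by $0$ if $|\Delta_t|>1$. Then condition on $|u-F\hat X_t|\le C_2s$. Call the resulting density $\pi_t$.

Since $\Gamma\preceq sI$ and $c\le h\le C$, the conditioning removes mass at most $e^{-\kappa s}$ if the constant $C_2$ is large. By Claim 2, the modified and nominal loops can be coupled to agree up to time $n$ with probability $1-o(1)$.

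Let $\pi_t^0$ be the density proportional to $\varphi_\Gamma(u-F\hat X_t)\,h(A\hat X_t-Bu)$ on the same set. It depends only on what both sides know at the start of the round and on the earlier actions in that round. By (7) and $|E_t|\le C_1$, the logarithms of the two unnormalized densities differ by at most
$$\vartheta(u)=C\big(|u-F\hat X_t|/s+s^{-1/2}\big).$$
This function is bounded on the support, and $\int\vartheta\,\pi_t^0\,du=O(s^{-1/2})$. The normalizing constants therefore have ratio $1+O(s^{-1/2})$. After enlarging $C$,
$$\pi_t^0e^{-\vartheta}\le\pi_t\le\pi_t^0e^{\vartheta}.$$
For these envelopes, $\Lambda$ is a constant and $\delta_t=O(s^{-1/2})$.

For large $s$, Claim 3 thus applies in each round, with a fresh part of the key, conditionally on the earlier history and on the noise sequence. Its bit takes the slot indicated by the mode, and tracking uses the other $j-1$ slots. The resulting $M$-ary loop has exactly the law of the modified loop.

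*Enforcing the bound.* The first time a proposed action would give $|A\hat X_t-BU_t|>\rho s+1+\|A\|C_1$, the actuator discards it and switches permanently to $U_t=F\hat X_t$. Tracking continues. If $|Y_0|>\rho s+1$, Alice replaces $Y_0$ by $0$ and switches at once. By Claim 2, a switch occurs by time $n$ with probability $o(1)$, so covertness is preserved.

Up to the switch, $|X_t|\le\rho s+C$. Afterwards, $X_{t+1}=JX_t+BFE_t+Z_t$. By (6), $|X_t|\le\rho s+C$ then holds at all times, with a larger constant. ∎

### C. Proof of Theorem 4

*Part 1.* Let $\lambda=\xi+\mathrm i\omega$ attain (4), and put $x=|\xi|_G$ and $y=|\omega|_G$. Since $\Phi$ has no real zero, $y>0$. Let $p=\min\{2,1+y/x\}\in(1,2]$, with $p=2$ if $x=0$. Then
$$\kappa=\frac p2\Big(x^2+\frac{y^2}{p-1}\Big). \tag{15}$$
Take $j=\lceil\bar v^2\rceil$ and $m=\lceil e^{(\kappa+\eta/2)\bar v}\rceil$, so that $jm\le e^{(\kappa+\eta)\bar v}$ for large $\bar v$. Put $\zeta_i=e^{\lambda\cdot R_i}$. Willie accepts $\mathcal H_0$ if and only if some $T=2^k$, with $k$ an integer and $|k|\le\bar v^2$, satisfies
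$$\Big|\sum_i\zeta_i\Big|\ge T\qquad\text{and}\qquad\sum_i|\zeta_i|^2\le T^2/\bar v^3. \tag{16}$$

Under $\mathcal H_0$, the $R_i$ are i.i.d. $\mathcal N(0,vG_j)$, where $G_j\preceq G$ is the $j$-th partial sum of $G$. Let $x_j\le x$ and $y_j\le y$ be the corresponding norms of $\xi$ and $\omega$. Then
$$|\mathbb E\zeta_0|=e^{v(x_j^2-y_j^2)/2},\qquad\mathbb E|\zeta_0|^p=e^{vp^2x_j^2/2}.$$
By (15),
$$\frac{m\,\mathbb E|\zeta_0|^p}{(m|\mathbb E\zeta_0|)^p}=\Big(\frac1m\exp\Big\{\frac{vp}2\Big(x_j^2+\frac{y_j^2}{p-1}\Big)\Big\}\Big)^{p-1}\le e^{-(p-1)\eta\bar v/2}. \tag{17}$$
Let $T$ be the power of two in $(m|\mathbb E\zeta_0|/4,\ m|\mathbb E\zeta_0|/2]$. It is admissible because $|\log T|=O(\bar v)$.

By Lemma 2, applied to real and imaginary parts, the first condition in (16) fails with probability at most $C$ times (17). Since $(\sum|\zeta_i|^2)^{p/2}\le\sum|\zeta_i|^p$, the second fails with probability at most $C\bar v^3$ times (17). So $\alpha\to0$, uniformly in $v\le\bar v$.

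Under $\mathcal H_1$, put
$$w_i=e^{\lambda\cdot(Y_{ij}+\bar V_i)},\qquad\zeta_i'=w_ie^{\lambda\cdot N_i}.$$
The weight $w_i$ is measurable with respect to $\mathcal F_i=\sigma(\Theta,Z_0^{ij-1},V_1^\infty)$. The factor $e^{\lambda\cdot N_i}$ is independent of $\mathcal F_i$ and $\mathcal F_{i+1}$-measurable, and its modulus lies in $[c,C]$. Its mean is a product that contains $\Phi(\lambda)=0$. Hence the $\zeta_i'$ have conditional mean zero, whatever the controller is.

By Markov's inequality, the event $\max_i|A^{-j}Y_{(i+1)j}|\le1/m$ fails with probability at most $Ce^{\bar v}m^{1+\gamma}\|A^{-j}\|^\gamma$. This tends to zero, because $\|A^{-j}\|\le Ce^{-c\bar v^2}$. On that event, (3) gives $|\zeta_i'-\zeta_i|\le C|\zeta_i|/m$. By the Cauchy–Schwarz inequality, (16) then implies
$$\Big|\sum_i\zeta_i'\Big|\ge T/2\qquad\text{and}\qquad\sum_i|w_i|^2\le C_0T^2/\bar v^3 \tag{18}$$
for a constant $C_0$. The stopped martingale
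$$\sum_i\zeta_i'\,\mathbf 1\Big\{\sum_{l\le i}|w_l|^2\le C_0T^2/\bar v^3\Big\}$$
has second moment at most $CT^2/\bar v^3$, and it equals $\sum_i\zeta_i'$ on the event (18). By Chebyshev's inequality, (18) has probability at most $C/\bar v^3$. A union bound over the at most $2\bar v^2+1$ values of $T$ gives $\beta\to0$.

*Part 2.* Write $s=\sigma^2$, and let $\mathbf e$ be a unit eigenvector of $G$ with eigenvalue $\|G\|$. Take
$$j=\lceil s^2\rceil,\qquad m=\big\lceil e^{(\ell^2/(2\|G\|)+\eta/2)s}\big\rceil.$$
Under $\mathcal H_0$, the $\mathbf e\cdot R_i$ are i.i.d. centered Gaussians with variance $(1+o(1))s\|G\|$. Therefore $s^{-1}\max_i\mathbf e\cdot R_i\to\sqrt{\ell^2+\eta\|G\|}$ in probability.

Under $\mathcal H_1$, we have $|Y_t|\le\ell s+C$, and (3) gives
$$\max_i\mathbf e\cdot R_i\le\ell s+C+\max_i|\bar V_i|.$$
The last term is $O(\sqrt s)$ with probability tending to one, independently of the controller. Any fixed threshold on $s^{-1}\max_i\mathbf e\cdot R_i$ strictly between $\ell$ and $\sqrt{\ell^2+\eta\|G\|}$ thus gives $\alpha+\beta\to0$. ∎

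### D. Proof of Theorem 2

Theorem 3 gives the lower bound for every finite $M>|\det A|$, and hence for $M=\infty$. For large $\sigma$, a controller with $|X_t|\le\ell\sigma^2$ meets the hypotheses of both parts of Theorem 4. Since $\sigma_v$ is fixed, $\bar v/\sigma^2\to1$. Letting $\eta\downarrow0$ gives the matching upper bound. ∎
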